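# Acceleration of gradient descent in ravines by a constant multiplier of the steplength

Claude

*Autonomous unpublished manuscript*

**Abstract** We study gradient descent in which the exact steplength is multiplied by a constant $\omega\in(0,1)$. The objective is a penalty function $h+\frac L2c^2$ with one constraint and any number of variables. The starting point is random, the accuracy is fixed and $L\to\infty$. If the surface $c=0$ has nonzero normal curvature along the path of descent, then for starting points near this surface and for most values of $L$ the number of iterations is asymptotic to an explicit multiple of $L^{2/3}$. This covers Rosenbrock's valley. If the surface is a hyperplane and $h$ is analytic and strongly convex with bounded Hessian, the number of iterations is of order $\sqrt L$. Its high-accuracy constant has an explicit bound, which is attained for quadratics and tends to the Chebyshev constant as $\omega\to1$. For $\omega=1$, starting points at distance of order $1/L$ from the surface need at least order $L$ iterations.

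**Keywords** gradient descent methods · under-relaxation · ravines · Boole transformation

**AMS subject classifications** 65K05 · 90C30 · 37N40

## 1. Introduction

For minimizing a smooth function $f:R^n\to R$, Andrei [3] proposed the iteration

$$x_{k+1}=x_k-\theta_kt_kg_k,\qquad g_k=\nabla f(x_k).$$

Here $t_k$ comes from backtracking, and $\theta_k$ minimizes a quadratic model of $f(x_k-\theta t_kg_k)$. He argued that steepest descent goes too far along each direction, and that a multiplier can break the orthogonality of successive gradients. On a quadratic, however, $\theta_kt_k$ is exactly Cauchy's steplength, so the zigzag described by Akaike [1] remains.

The simplest multiplier that does what this argument asks for is a constant $\omega<1$ applied to the exact steplength. Its good performance was reported by Stein [16] in 1952, and Raydan and Svaiter [14] introduced a random version. The iteration with constant $\omega$ behaves chaotically [7, 13]. Recent work [5] confirms the speedup experimentally, but the published complexity bounds for it that we know of are linear in the condition number $\kappa$.

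Provable acceleration is known for steplengths built from bounds on the curvature. Examples are random steps on quadratics [10], the silver schedule [2], whose order $\kappa^{0.786\ldots}$ is optimal among deterministic predetermined schedules [9], and the schedules of [11], which are much faster still when well separated scales are known. The question here is whether a constant multiplier, with no memory and no such information, changes the order of the complexity.

In this paper we answer this question for the classical model of a ravine,

$$f(x)=h(x)+\frac L2\,c(x)^2,\qquad L\to\infty, \tag{1}$$

where $c$ is scalar, the starting point is random and the accuracy $\varepsilon$ is fixed. The answer depends on the shape of the floor $\Gamma=\{c=0\}$.

- If $\Gamma$ is curved along the path of descent, the number of iterations is asymptotic to $\tau L^{2/3}$, where $\tau$ is the travel time of an explicit flow. This holds for starting points near $\Gamma$ and for most $L$ (Theorem 1).
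- If $\Gamma$ is a hyperplane and $h$ is analytic and strongly convex with bounded Hessian, the order is $\sqrt L$. Letting $\varepsilon\to0$ afterwards, the count is asymptotically at most $\sqrt\kappa\ln(1/\varepsilon)/(4(1-\sqrt{1-\omega}))$, with equality for quadratics (Theorem 2).

The mechanism is that the slope of the gradient relative to the floor follows a Boole transformation, and so becomes Cauchy distributed. Occasionally the gradient is almost parallel to the floor, and a long step follows. We use the known action of such transformations on Cauchy laws [12], the mixing of expanding maps [4], and the perturbed test function method for semigroups [8].

Section 2 analyses one line search. Sections 3 and 4 treat curved and flat ravines. Section 5 compares the results with the unrelaxed method and works out Rosenbrock's example.

## 2. Line search in a ravine

Let $n\ge2$ and $h,c\in C^\infty(R^n)$. Assume that $\nabla c\ne0$ on $\Gamma$ and that $h^*=\inf_\Gamma h$ is finite.

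**Relaxed Gradient Descent Algorithm (RGD)**

*Step 1.* Choose $x_0$ and $\omega\in(0,1]$. Set $k=0$.

*Step 2.* Stop if $g_k=0$. Otherwise let $s_k$ be the first positive zero of $s\mapsto g_k^T\nabla f(x_k-sg_k)$.

*Step 3.* Set $x_{k+1}=x_k-\omega s_kg_k$, increase $k$ by one and return to Step 2.

Step 2 is Curry's exact line search [6], and for quadratics $s_k=\theta_kt_k$. The values $f(x_k)$ decrease. We study

$$N(\varepsilon)=\min\{k: f(x_k)\le h^*+\varepsilon\}.$$

Put $\delta=1-\omega$, $\alpha=\|\nabla c\|$ and $\nu=\nabla c/\alpha$. On $\Gamma$, let $G$ be the gradient of $h|_\Gamma$, and put

$$\gamma=\|G\|,\qquad e=G/\gamma,\qquad K=e^T\nabla^2c\;e/\alpha .$$

Up to sign, $K$ is the normal curvature of $\Gamma$ in the direction of descent. The starting point is

$$x_0=z_0+L^{-\beta}\zeta_0\,\nu(z_0), \tag{2}$$

where $(z_0,\zeta_0)$ has a fixed density on $\Gamma\times R$.

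For $x$ near $\Gamma$, let $z$ be its nearest point on $\Gamma$ and define the slope

$$w=\nu(x)^T\nabla f(x)/\gamma(z),\qquad \langle w\rangle=\sqrt{1+w^2}.$$

In the *curved case* we write $L=u\Lambda$ and $\xi=(z,u)$, where $u$ does not change along the iterations. In the *flat case* $c(x)=x_n$, $h$ is convex, $\Lambda=L$ and $\xi=z$. All limits are for $\Lambda\to\infty$.

Estimates are uniform for $\xi$ in compact subsets of $\{\gamma>0\}$. Using a partition of unity, we compute in one chart of $\Gamma$. By the implicit function theorem, $x$ is a smooth function of $(z,w/L,1/L)$ with $x-z=O(\langle w\rangle/L)$. This holds for small $|w|/L$, and in the flat case for bounded $|w|/L$. Primes on $w,z,\xi$ denote values after one iteration. Define

$$T(w)=\delta w-\frac\omega w,$$

$$\eta=\frac{\langle w\rangle^4}{L|w|^3},\quad \eta_1=\frac{\eta|w|}{\langle w\rangle}\quad\text{(curved)},\qquad \eta=\eta_1=\frac{\langle w\rangle^2}{Lw^2}\quad\text{(flat)}.$$

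**Proposition 1.** *Let $0<\omega\le1$. Where $\eta$ is sufficiently small and $|w|/L$ is bounded,*

$$w'=T(w)+O\big(\eta\langle w\rangle^2/|w|\big),\qquad z'=z+O(\eta_1).$$

*The remainders satisfy the same bounds after any fixed number of applications of $w\partial_w$ and $\nabla_\xi$.*

*Proof.* Put $\hat g=\nabla f(x)/\gamma$ and $\Delta(\ell)=c(x-\ell\hat g)-c(x)$. We have $\|\hat g\|^2=\langle w\rangle^2(1+O(1/L))$ and $Lc(x)=O(\langle w\rangle)$. At $\tilde x=x-\ell\hat g$,

$$\nabla f(\tilde x)=\gamma\hat g+[\nabla h(\tilde x)-\nabla h(x)]+Lc(x)[\nabla c(\tilde x)-\nabla c(x)]+L\Delta\nabla c(\tilde x).$$

Consequently

$$\hat g^T\nabla f(\tilde x)=\gamma\|\hat g\|^2-L\Delta\,\partial_\ell\Delta+O(\ell\langle w\rangle^3), \tag{3}$$

$$\nu(\tilde x)^T\nabla f(\tilde x)=\gamma w+L\alpha(\tilde x)\Delta+O(\ell\langle w\rangle^2). \tag{4}$$

Moreover $\partial_\ell\Delta=-\alpha w+O(\ell\langle w\rangle^2)$. In the flat case $\Delta=-w\ell$, and the remainders in (3) and (4) lose one factor $\langle w\rangle$.

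Substitute $\ell=r\gamma\langle w\rangle^2/(L\alpha^2w^2)$ with $0\le r\le2$. The right side of (3) becomes $\gamma\langle w\rangle^2(1-r+O(\eta))$, so its first zero is $r=1+O(\eta)$. The relaxed step has $r=\omega+O(\eta)$ and moves $z$ by $O(\eta_1)$. Dividing (4) by $\gamma(z')$ gives the formula for $w'$.

Each Taylor remainder is a sum of explicit powers of $|w|$, $\langle w\rangle$ and $L$, multiplied by smooth functions of the bounded quantities $r$, $x$, $w/\langle w\rangle$, $1/\langle w\rangle$ and $\ell\langle w\rangle$. The indicated derivatives therefore preserve the bounds. They pass to the simple zero $r$ by implicit differentiation. □

Until Section 5 we assume $0<\omega<1$, and we follow the distribution of $(w,\xi)$. The norm of a signed measure is its total variation, and densities refer to $dw\,d\xi$.

Let $P$ be the push-forward by one iteration. Points at which the coordinates or the iteration are undefined are sent to an absorbing state. Let $P_0$ be the push-forward by $(w,\xi)\mapsto(T(w),\xi)$. Both operators are contractions. Put

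$$\pi_y(w)=\frac{y}{\pi(y^2+w^2)},\qquad Ep=\pi_1(w)p(\xi),\qquad k_0=\lceil\ln^2\Lambda\rceil .$$

We denote the $\xi$-marginal of $q$ by $\bar q$. For densities we write $D=\sqrt{\delta+w^2}\,\partial_w$ and $\nabla=(D,\nabla_\xi)$. The function $|q|_j$ is the sum of the absolute values of these derivatives of orders $0,\dots,j$. Finally, $\chi$ is a smooth cutoff equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

**Proposition 2.**

*(i) $T$ carries $\pi_y$ to $\pi_{\delta y+\omega/y}$. In particular $P_0E=E$, and for large $Y$ the range of scales $2\sqrt{\delta\omega}\le y\le Y$ is preserved.*

*(ii) For $j\le2$, $\ |P_0^kq|_j\le C(1+k)^jP_0^k|q|_j$.*

*(iii) $P_0^kq\to E\bar q$ for every integrable $q$. If $\int|q|_1d\xi\le A\pi_y$ with $y\le\Lambda$, then $\|P_0^kq-E\bar q\|\le CA\Lambda^{-5}$ for $k\ge k_0/2$.*

*Proof.* The rational map $T$ preserves the upper half-plane and its boundary. Hence it carries the harmonic measure at $iy$ to the harmonic measure at $T(iy)$; see [12]. This gives (i).

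Differentiating the sum over the two preimages gives $DP_0q=P_0(b_1Dq+b_0q)$, where

$$b_1=\frac{\sqrt{\delta+T^2}}{T'\sqrt{\delta+w^2}},\qquad b_0=-b_1D\ln T'.$$

We have $b_1\le1$, because $T'^2(\delta+w^2)-\delta-T^2=\delta(T'^2-1+4\omega)>0$. The functions $b_0$, $b_1Db_0$ and $b_1Db_1$ are bounded, and $\nabla_\xi$ commutes with $P_0$. Induction on $k$ proves (ii).

In the variable $\arctan w$, the map $T$ is a smooth circle map preserving length measure. Its derivative is

$$\frac{\delta w^2+\omega}{\delta^2w^2+\omega^2}\ge\frac1{\max(\delta,\omega)}>1.$$

For such a map, the distance in $L^1$ between the $k$-th image of a density and its mean is at most $C\vartheta^k$ times the bounded variation norm of the density, for some $\vartheta<1$ [4]. Thus

$$\|P_0^kq-E\bar q\|\le C\vartheta^k\iint\langle w\rangle|q|_1\,dw\,d\xi .$$

Approximation gives the first assertion of (iii). Cutting $q$ off at $|w|=\Lambda^6$ gives the second. □

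We need two facts about push-forwards. First, let $\Phi=\mathrm{id}+B$ be smooth, with Jacobian matrix $B'$ of norm at most $1/2$. For compactly supported Lipschitz $q$,

$$\|\Phi_*q-q\|\le\sup_{0\le\theta\le1}\int\big|\operatorname{div}\big(q\,(I+\theta B')^{-1}B\big)\big| . \tag{5}$$

To see this, differentiate $\int q\,\psi\circ(\mathrm{id}+\theta B)$ in $\theta$ for a smooth test function $\psi$, and integrate by parts.

Since $|w|T'(w)$ is comparable to $\langle w\rangle^2/|w|$, Proposition 1 gives $P=P_0\Phi_*$ in its region of validity. Here $\Phi$ changes $\ln|w|$ by $O(\eta)$ and $\xi$ by $O(\eta_1)$, with derivatives. For $q$ supported in this region, (5) yields

$$\|(P-P_0)q\|\le C\iint\big(\eta|q|+\eta|w\partial_wq|+\eta_1|\nabla_\xi q|\big). \tag{6}$$

It follows that $Pq\to P_0q$ for every integrable $q$. Cutting off the region where Proposition 1 does not apply, we also get

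$$\|PEp-Ep\|=O(\Lambda^{-1/3})\qquad\text{for smooth compactly supported }p. \tag{7}$$

Second, suppose that maps converge locally in $C^1$, on an open set of full measure, to a map whose Jacobian is nonzero almost everywhere. Then the images of an integrable density converge in norm to an integrable density. Indeed, up to arbitrarily small mass, the density is a finite sum of continuous pieces on whose supports the maps are diffeomorphisms.

**Proposition 3.** *Let $0<\beta\le1$, or $0\le\beta\le1$ in the flat case. Suppose that signed measures $\sigma_\Lambda$, written in the variables $(w/\Lambda^{1-\beta},\xi)$, converge in norm to an integrable density with marginal $p$. Then $P^{k_0}\sigma_\Lambda\to Ep$.*

*Proof.* By contraction we may take the rescaled density to be fixed, smooth and compactly supported in $\{w\neq0\}$.

If $\beta<1$, fix a large $R$. As long as the support lies in $|w|\ge R$, compare $P$ with the push-forward by $w\mapsto\delta w$. This is a translation in $\ln|w|$. By Proposition 1 and (5), the error per step is $O(w^{-2}+\eta)$. The errors of these $O(\ln\Lambda)$ steps add up to $O(R^{-2})+o(1)$.

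For fixed $R$, the translated densities obtained at the end lie in a compact subset of $L^1$. If $\beta=1$, this is so from the start. By Proposition 2(iii) and the strong convergence $P\to P_0$, a sufficiently large fixed number of further steps brings them arbitrarily close to $Ep$. By (7), the remaining steps contribute $o(1)$. Now let $R\to\infty$. □

## 3. Acceleration along a curved ravine

For real $v$, let $l(v)$ be the smallest positive root of

$$l\,(l/2-v)(l-v)=1. \tag{8}$$

Since $l(v)\sim v^{-2}$ at infinity, the constant $I_*=\int_R l(v)\,dv$ is finite. On $\Omega=\{z\in\Gamma:\gamma>0,\ K\ne0\}$ define

$$V=-\frac{\omega I_*}{\pi}\,\frac{G}{(\alpha^4|K|\gamma)^{1/3}} . \tag{9}$$

**Theorem 1.** *Let $0<\omega<1$, $0<\beta\le1$ and $\varepsilon>0$. Let $L=u\Lambda$ and let $x_0$ be given by (2), where $(z_0,\zeta_0,u)$ has a fixed density on $\Gamma\times R\times(0,\infty)$. Suppose that, almost surely, the solution of $\dot z=V(z)$ starting at $z_0$ reaches the level $h^*+\varepsilon$ at a time $\tau(z_0)\in(0,\infty)$ without leaving $\Omega$. Then*

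$$\frac{N(\varepsilon)}{L^{2/3}}\longrightarrow\tau(z_0)\quad\text{in probability as }\Lambda\to\infty .$$

The random factor $u$ gives the meaning of "most $L$". It may be confined to any fixed interval, however short. Since $V$ is a positive multiple of $-G$, the hypothesis concerns only the line of steepest descent of $h$ on $\Gamma$.

Put $\rho=\Lambda^{-1/3}$. Long steps have length of order $\rho$ and occur with frequency of order $\rho$. We must therefore follow the distribution for $\rho^{-2}$ iterations, with error $o(\rho^2)$ per iteration. The difficulty is that a long step folds the distribution and makes its density singular. The next proposition controls this effect. Fix

$$a=1/64,\qquad d_1=\rho^{3a},\qquad d_2=\rho^{1+a},\qquad \mathcal Gp=-\operatorname{div}_z(u^{-2/3}Vp).$$

**Proposition 4.** *Let $j\in\{1,2\}$. Let $q$ have $C^{j+1}$ norm at most one and be supported where $|w|\le2$ and $\xi$ lies in a fixed compact subset of $\Omega\times(0,\infty)$. Then $(P-P_0)q=\sum_{i=0}^3\sigma_i$, and there are integers $0\le J_i\le C\ln\Lambda$ for which $\tilde\sigma_i=P^{J_i}\sigma_i$ have the following properties.*

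*(a) For $0<d<1$ there are densities $\sigma_i^d$ such that, for some $y\in[1,1/\rho]$,*

$$\|\tilde\sigma_i-\sigma_i^d\|\le C\rho d,\qquad |\sigma_i^d|_j\le C\rho d^{-2j-1}\pi_y .$$

*(b) The difference $\hat\sigma_i=\sigma_i^{d_2}-\sigma_i^{d_1}$ satisfies, for some $y\in[1,\rho^{3a-1}]$,*

$$\int|\hat\sigma_i|\,d\xi\le C\rho^{1+3a}\pi_y,\qquad \int|\hat\sigma_i|_1\,d\xi\le C\rho^{-a}\pi_y .$$

*(c) The marginal of $\sum\tilde\sigma_i$ has norm $O(\rho^2)$. For $q=\chi(w)Ep$ it equals $\rho^2\mathcal Gp+o(\rho^2)$, uniformly for $p$ bounded in $C^3$.*

*The supports in $\xi$ move by only $O(\rho)$.*

*Proof. The long step.* Put

$$\lambda=\Big(\frac{\gamma}{u\alpha^2K^2}\Big)^{1/3},\qquad w=\rho K\lambda v,\qquad \ell=\rho\lambda l .$$

For bounded $v$ and $l$ we have $\Delta=\rho^2\alpha K\lambda^2(l^2/2-vl)+O(\rho^3)$. By (3), the line search equation is (8) up to $O(\rho)$. By (4), the relaxed step gives

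$$\rho w'=\frac{\varphi}{K\lambda}+O(\rho),\qquad \varphi=\omega l\Big(\frac{\omega l}2-v\Big),\qquad z'=z-\rho\omega\lambda l\,e+O(\rho^2). \tag{10}$$

These remainders are smooth and obey the same bounds after differentiation.

Parametrize the curve (8) by $r=v/l\notin[1/2,1]$, so that $l^{-3}=(r-\frac12)(r-1)$. Then

$$\frac{dv}{dr}=\frac{l^4}3\Big(r^2-3r+\frac32\Big),\qquad \frac{d\varphi}{dr}=\frac{\omega l^5}3\Big(r^2+\big(\tfrac32-2\omega\big)r-\frac32\delta\Big).$$

On $r<1/2$, the function $v$ increases from $-\infty$ to $\infty$. On $r>1$, it has a single critical point, a nondegenerate minimum $\sqrt3$ at $r_2=(3+\sqrt3)/2$. The smallest root of (8) therefore corresponds to $r<r_1=2\sqrt3-3$ or $r\ge r_2$, where $v(r_1)=\sqrt3$.

The quadratic factor in $d\varphi/dr$ has one root in $(1/2,1)$ and one negative root $r_3$. Thus $r_3$ is the only critical point of $\varphi$, and it is nondegenerate. Also $\varphi=\omega l^2(\omega/2-r)$ is nonzero at $r_2$ and $r_3$.

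By the implicit function theorem this description persists for small $\rho$, with $r_1,r_2,r_3$ depending smoothly on $(\xi,\rho)$. A change of parameter of size $O(\rho)$ makes the endpoints $r_1,r_2$ constant. The change from $(r,\xi)$ to $(r,\xi')$ is a diffeomorphism close to the identity.

*The regular part.* Fix a large $R$ and write $q=q_{\rm in}+q_{\rm out}$ with $q_{\rm in}=\chi(v/R)q$. In the variables $(r,\xi)$, the density of $q_{\rm in}$ has $C^{j+1}$ norm $O(\rho)$, up to the endpoints. A partition of unity in $r$ splits it as $q_0+q_1+q_2+q_3$. For $i\ge1$, the piece $q_i$ is supported in a small fixed neighbourhood of $r_i$, and $q_0$ vanishes near these three points. Put

$$\sigma_0=(P-P_0)q_{\rm out}-P_0q_{\rm in}+Pq_0,\qquad \sigma_i=Pq_i\quad(i\ge1).$$

By Proposition 1, $\Phi_*q_{\rm out}-q_{\rm out}=O(\rho^3|w|^{-3})$, with $j$ derivatives in $(\ln|w|,\xi)$. Its image under $P_0$ is $O(\rho^3\langle w\rangle)$ and is supported in $|w|\le C/\rho$. The density $P_0q_{\rm in}$ is $O(w^{-2})$ and is supported in $|w|\ge1/(C\rho)$. By (10), $Pq_0$ is $O(\rho^2)$ and is supported in $|w|\le C/\rho$.

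The derivatives satisfy the same bounds, so $|\sigma_0|_j\le C\rho\pi_{1/\rho}$. We take $J_0=0$ and $\sigma_0^d=\sigma_0$.

*The singular parts.* Let $i\ge1$ and suppose that $\varphi(r_i)\ne0$. Choose $J_i$ so that $y=\delta^{J_i}/\rho$ is comparable to $\rho^{-1/2}$. Each of the next $J_i$ iterations translates $\ln|w|$ by $\ln\delta$. By Proposition 1, the errors add up to $O(\rho)$ in $\ln|w|$ and to $O(\rho^2)$ in $\xi$, with derivatives. Hence (10) also describes the state after these iterations, with $W=w/y$ in place of $\rho w'$.

In the variables $(W,\xi)$, the measure $\tilde\sigma_i$ lies on one side of a smooth graph

$$W=W_i(\xi)=\varphi(r_i)/(K\lambda)+O(\rho).$$

Let $X=|W-W_i(\xi)|$. For $i=1,2$ its density has $C^j$ norm $O(\rho)$ up to the graph. For $i=3$, the Morse lemma with parameters gives the density $\rho X^{-1/2}\sum_\pm Q(\pm\sqrt X,\xi)$, with $Q$ bounded in $C^j$. In all three cases the derivatives of order $k\le j$ are $O(\rho X^{-k-1/2})$. Multiplying by $1-\chi(X/d^2)$ defines $\sigma_i^d$ and proves (a).

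Since $1/\lambda$ is proportional to $u^{1/3}$, the derivative $\partial_uW_i$ is bounded away from zero. Therefore, for fixed $W$ and $z$,

$$\int_{X\le2d_1^2}X^{-1/2}du\le Cd_1,\qquad \int_{X\ge d_2^2}X^{-3/2}du\le C/d_2 .$$

This proves (b). It is the only place where averaging over $u$ is needed.

There remains the possibility that $\varphi(r_1)=0$. Then take $J_1=0$ and $W=\rho w$, so that $W_1=O(\rho)$, and use the cutoff $1-\chi(X/d)$. Property (a) holds with $y=1/\rho$. The density $\hat\sigma_1$ is supported in $|w|\le Cd_1/\rho$, where $|\hat\sigma_1|\le C\rho^2$ and $|\hat\sigma_1|_1\le C\rho^2/d_2$. This gives (b) with $y=d_1/\rho$.

*The marginal.* Applying (5) in $\xi$ for fixed $r$ shows that the additional $J_i$ steps change the marginal by $O(\rho^3)$. It is thus enough to consider the marginal of $(P-P_0)q$, which does not depend on $R$.

By (5) for fixed $w$, the contribution of $q_{\rm out}$ has norm at most $C\rho^2/R$. By (5) for fixed $r$ and (10), the contribution of $q_{\rm in}$ has norm $O(\rho^2)$. For $q=\chi(w)Ep$, a first order expansion shows that the latter contribution is

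$$\rho^2\operatorname{div}_z\Big(p\,\frac\omega\pi|K|\lambda^2e\int\chi(v/R)\,l(v)\,dv\Big)+O_R(\rho^3).$$

Since $(\omega I_*/\pi)|K|\lambda^2e=-u^{-2/3}V$, letting $R\to\infty$ proves (c). □

**Proposition 5.** *Uniformly for $p$ bounded in $C^3$ and supported in a fixed compact subset of $\Omega\times(0,\infty)$,*

$$P^{2k_0}(PEp-Ep)=\rho^2E\mathcal Gp+o(\rho^2).$$

*Proof.* The sign $\lesssim$ allows a constant times a power of $\ln\Lambda$. All scales $y$ below lie in $[2\sqrt{\delta\omega},1/\rho]$, so the densities $\pi_y$ are uniformly bounded.

Suppose that $\int|q|\,d\xi\le A\pi_y$ and $\int|q|_1d\xi\le B\pi_y$, with $A\le B$. Let $C_0\rho\le b\le1$, where $C_0$ is large. Cutting off at a small multiple of $\Lambda$ and applying (6) gives

$$\big\|(P-P_0)\big((1-\chi(w/b))q\big)\big\|\lesssim\rho^3\big(Ab^{-2}+Bb^{-1}+By\big). \tag{11}$$

We also use

$$P^k-P_0^k=\sum_{i<k}P^{k-1-i}(P-P_0)P_0^i . \tag{12}$$

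By Proposition 2, bounds in terms of $\pi_y$ survive $O(k_0)$ applications of $P_0$, up to logarithmic factors and a change of scale.

*First estimate.* If $|q|_1\le A\pi_y$, then

$$\|P^kq-E\bar q\|\lesssim A\rho\qquad(k_0/2\le k\le2k_0). \tag{13}$$

Indeed, in each term of (12) the region $|w|\le2C_0\rho$ carries mass $O(A\rho)$, and (11) bounds the rest. Then Proposition 2(iii) applies.

*Second estimate.* If $q$ is supported in $|w|\le2$ and has $C^2$ norm at most $A$, then

$$\|P^k(P-P_0)q\|\lesssim A\rho^{5/4}\qquad(k_0\le k\le2k_0). \tag{14}$$

To see this, use Proposition 4 with $j=1$, replace $\tilde\sigma_i$ by $\sigma_i^d$, and apply (13). The error is $\lesssim A(\rho d+\rho^2d^{-3})$, and the marginals add up to $O(A\rho^2)$. Choose $d=\rho^{1/4}$.

*Final estimate.* We have $PEp-Ep=(P-P_0)Ep$. By (11), the part $(1-\chi(w))Ep$ contributes $\lesssim\rho^3$. Apply Proposition 4 with $j=2$ to $\chi(w)Ep$. Replacing each $\tilde\sigma_i$ by $\sigma_i^{d_2}$ costs $O(\rho^{2+a})$.

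Expand $P^{k_0-J_i}\sigma_i^{d_2}$ by (12), and then apply $P^{k_0}$. Each term of the sum has the form $P^k(P-P_0)(\tilde q+\hat q)$ with $k_0\le k\le2k_0$. Here $\tilde q$ and $\hat q$ are images of $\sigma_i^{d_1}$ and $\hat\sigma_i$ under a power of $P_0$. With $b=\rho^{1-2a}$, split $\tilde q+\hat q$ into four parts.

- By (a), $\chi(w)\tilde q$ has $C^2$ norm $\lesssim\rho^{1-15a}$. By (14), it contributes $\lesssim\rho^{9/4-15a}=\rho^{2+a}$.
- By (a) and (11), $(1-\chi(w))\tilde q$ contributes $\lesssim\rho^{3-9a}$.
- By (b), $\chi(w/b)\hat q$ has norm $\lesssim\rho^{1+3a}b=\rho^{2+a}$.
- By (b) and (11), $(1-\chi(w/b))\hat q$ contributes $\lesssim\rho^{2+7a}+\rho^{2+a}+\rho^{2+2a}$.

There are $O(k_0)$ terms, so their sum is $o(\rho^2)$. By Proposition 2(iii) and (c),

$$\sum_iP_0^{k_0-J_i}\sigma_i^{d_2}=\rho^2E\mathcal Gp+o(\rho^2).$$

By (7), applying $P^{k_0}$ changes this by $o(\rho^2)$. □

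*Proof of Theorem 1.* Condition $(z_0,u)$ to lie in a small neighbourhood of a point satisfying the hypothesis. On this neighbourhood the flow of $u^{-2/3}V$ exists up to a common time $\tau_1$ that exceeds all the arrival times, and it stays in a compact subset of $\Omega\times(0,\infty)$. Let $p_\tau$ be the transported density, so that $\partial_\tau p_\tau=\mathcal Gp_\tau$.

If $p_0$ is smooth, Proposition 5 and (7) give

$$P^{2k_0}\big(PEp_\tau-Ep_{\tau+\rho^2}\big)=o(\rho^2)$$

uniformly up to time $\tau_1$. Telescoping and using (7) once more,

$$\sup_{k\rho^2\le\tau_1}\|P^kEp_0-Ep_{k\rho^2}\|\to0 .$$

By contraction this extends to integrable $p_0$.

By (2), $w_0/\Lambda^{1-\beta}$ converges locally in $C^1$ to an affine function of $\zeta_0$ with slope $u^{1-\beta}\alpha^2/\gamma\neq0$. Hence Proposition 3 applies to the initial law. For $0<\tau\le\tau_1$ and $k=\lfloor\tau\Lambda^{2/3}\rfloor$, the law of $(w_k,\xi_k)$ therefore tends to $Ep_\tau$.

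In particular $f(x_k)-h(z_k)=O(\langle w_k\rangle^2/L)$ tends to zero in probability. The values $f(x_k)$ decrease, and $h$ decreases strictly along the flow. So, with probability tending to one, $N(\varepsilon)/\Lambda^{2/3}$ lies within any given distance of the range of $u^{2/3}\tau(z_0)$ on the neighbourhood. Partitioning into arbitrarily small sets proves the theorem. □

## 4. Acceleration along a flat ravine

Now let $c(x)=x_n$; any affine constraint reduces to this form. Let $h$ be real analytic with $mI\le\nabla^2h\le MI$, where $m>0$. Denote by $z^*$ the minimizer of $h|_\Gamma$, by $H$ the Hessian of $h|_\Gamma$ at $z^*$, and by $\lambda_1$ the least eigenvalue of $H$. The condition number of $\nabla^2f$ at the minimizer of $f$ is asymptotic to $\kappa=L/\lambda_1$.

Long steps now have length of order one. For $z\neq z^*$ and $v\in R$ put

$$s(v,z)=\arg\min_{s>0}\Big\{h(z-sG)+\tfrac12s^2v^2\gamma^2\Big\},\qquad F_v(z)=z-\omega s(v,z)G .$$

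Then $s(v,z)=1/(\bar\mu+v^2)$, where $\bar\mu\in[m,M]$ is an average of second directional derivatives of $h$. Let $Z_\tau$ be the process that starts at $z_0$ and jumps from $z$ to $F_v(z)$ at the rate $dv/\pi$. Let $\tau_\varepsilon$ be the first time at which $h(Z_\tau)\le h^*+\varepsilon$.

**Theorem 2.** *Under these assumptions, let $0<\omega<1$ and let $x_0$ be given by (2) with $0\le\beta\le1$. In particular, $x_0$ may have any fixed density on $R^n$. For every $\varepsilon>0$, the ratio $N(\varepsilon)/\sqrt L$ converges in distribution to $\tau_\varepsilon$ as $L\to\infty$. Almost surely $\tau_\varepsilon$ is finite, and*

$$\limsup_{\varepsilon\to0}\frac{\tau_\varepsilon}{\ln(1/\varepsilon)}\le\frac1{4(1-\sqrt{1-\omega})\sqrt{\lambda_1}} . \tag{15}$$

*If $h$ is quadratic, the limit exists and equality holds.*

**Proposition 6.** *The process $Z$ is well defined and induces a strongly continuous contraction semigroup $S_\tau$ on $L^1(\Gamma)$. The Lipschitz functions with compact support in $\Gamma\setminus\{z^*\}$ form a core for its generator, which on this core is*

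$$\mathcal Ap=\frac1\pi\int_R\big((F_v)_*p-p\big)\,dv .$$

*Proof.* Put $\psi(s)=h(z-sG)/\gamma^2$. At $s=s(v,z)$ we have

$$v^2=-\frac{\psi'(s)}s=\frac1s-\bar\mu,\qquad \Big|\frac{dv}{ds}\Big|=\frac{\psi''(s)+v^2}{2s|v|}.$$

The jump rate in the variable $s$ is therefore a sum of two parts. The first is the measure $\pi^{-1}s^{-3/2}(1-Ms)\,ds$ on $(0,1/(2M))$, which does not depend on $z$. The second is a nonnegative, absolutely continuous kernel whose total mass is bounded in $z$.

The first part defines the solution of $dZ=-\omega G(Z_-)\,d\Sigma$, where $\Sigma$ is a subordinator and $G$ is Lipschitz. Its jump maps are diffeomorphisms that take every ball centred at $z^*$ into itself. Each jump multiplies the Lipschitz norm of a density supported in a given ball by at most $1+Cs$, and the product of these factors has expectation at most $e^{C'\tau}$. So the corresponding semigroup preserves compactly supported Lipschitz functions.

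By (5), one jump changes such a function by at most $Cs\int(|p|+\gamma|\nabla p|)$. These functions thus form a dense invariant subspace of the domain, hence a core [8, Proposition 1.3.3]. The same bound shows that cutting out a ball of radius $b$ about $z^*$ costs $O(b^{n-1})$ in the graph norm.

The second part is added by interlacing jumps at a bounded rate. These jumps preserve absolute continuity, because for each $z$ the Jacobian of $z\mapsto z-\omega sG$ vanishes for only finitely many $s$. They add a bounded operator to the generator and leave the core unchanged. The displayed integral converges by (5), and testing against smooth functions identifies it with the generator. □

*Proof of Theorem 2. Convergence.* We use the Trotter–Kurtz theorem [8, Theorem 1.6.5] in the following form. Suppose that for every $p$ in a core there are measures $q_L$ with

$$q_L\to Ep,\qquad \sqrt L\,(Pq_L-q_L)\to E\mathcal Ap .$$

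Then $P^{\lfloor\tau\sqrt L\rfloor}Ep\to ES_\tau p$ for every $p\in L^1$, uniformly for bounded $\tau$.

Take $q_L=P^{k_0}Ep$. The first condition follows from Proposition 3. For the second, put $v=\sqrt L\,w$ and split $Ep$ with the cutoff $\chi(v/R)$. By (6), the outer part contributes $O(1/R)+o(1)$ to $\sqrt L(P-P_0)Ep$. The inner part, multiplied by $\sqrt L$, converges to the density $\chi(v/R)p/\pi$ in the variables $(v,z)$.

For bounded $v$, both $Lx_n$ and $\sqrt L\,\partial_nf=\gamma v$ are bounded. The line search equation therefore converges smoothly to

$$G(z)^TG(z-sG(z))=sv^2\gamma^2,$$

whose simple root is $s(v,z)$. Hence, locally in $C^1$,

$$\big(w'/\sqrt L,\ z'\big)\longrightarrow\Big(-\frac{\omega\,s(v,z)\,v\,\gamma(z)}{\gamma(F_v(z))},\ F_v(z)\Big). \tag{16}$$

The denominator is positive, because

$$\frac{G(z)^TG(F_v(z))}{\gamma(z)^2}=-\psi'(\omega s)\ge s(v^2+m\delta)\ge\frac{m\delta}M . \tag{17}$$

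The limit map in (16) is analytic. As $v\to\infty$ it approaches $(-\omega/v,z)$ in $C^1$, when the first variable is measured logarithmically in both source and image. Its Jacobian is therefore nonzero almost everywhere. For $P_0$, the corresponding limit map is $(-\omega/v,z)$ itself.

Proposition 3 with $\beta=1/2$ now applies to both images of the inner part. Their difference, after $k_0$ steps, tends to

$$E\Big(\frac1\pi\int\chi(v/R)\big((F_v)_*p-p\big)\,dv\Big).$$

Letting $R\to\infty$ verifies the second condition.

Proposition 3 also applies to the initial law, as in Theorem 1. So for $\tau>0$ and $k=\lfloor\tau\sqrt L\rfloor$, the law of $(w_k,z_k)$ tends to the product of $\pi_1$ and the law of $Z_\tau$. The latter has a density, and both $f(x_k)$ and $h(Z_\tau)$ decrease. Therefore

$$\Pr\big(N(\varepsilon)\le\tau\sqrt L\big)\to\Pr\big(h(Z_\tau)\le h^*+\varepsilon\big)=\Pr(\tau_\varepsilon\le\tau).$$

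*The rate.* By convexity and the definition of $s(v,z)$, a jump with $|v|\le1$ reduces $h-h^*$ by at least the fraction $\omega m/(M+1)$. Such jumps occur at a constant positive rate. Hence $Z_\tau\to z^*$ almost surely.

Fix $A>0$ and put

$$U(z)=\frac1A\int_0^A\ln\|\exp(tH)G(z)\|\,dt .$$

The difference $U-\ln\gamma$ is bounded. By (17), the jumps of $U$ are $O(1/(1+v^2))$. Thus $U(Z_\tau)-U(Z_0)$ is the integral of its drift plus a martingale with variance $O(\tau)$. This martingale is almost surely $o(\tau)$.

Let $\mu_t$ and $\varsigma_t^2$ be the mean and variance of the spectrum of $H$, weighted by the normalized squared components of $\exp(tH)G$. Then $d\mu_t/dt=2\varsigma_t^2$. Multiplication by $I-sH$ changes the norm of this vector by the factor $|1-s(\mu_t+i\varsigma_t)|$. As $z\to z^*$, uniformly in $v$,

$$G(F_v(z))=\Big(I-\frac{\omega H}{\mu_0+v^2}\Big)G+o\Big(\frac\gamma{1+v^2}\Big).$$

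For $\mu>0$ and complex $\zeta$ we have the elementary integral

$$\frac1\pi\int_R\ln\Big|1-\frac{\omega\zeta}{\mu+v^2}\Big|\,dv=2\operatorname{Re}\sqrt{\mu-\omega\zeta}-2\sqrt\mu . \tag{18}$$

Take $\mu=\mu_0$ and $\zeta=\mu_t+i\varsigma_t$. Since $\mu_t\ge\mu_0\ge\lambda_1$, the right side is at most $-2(1-\sqrt\delta)\sqrt{\lambda_1}+2\sqrt{\varsigma_t}$. Also $\int_0^A\varsigma_t^2\,dt\le M/2$. By Hölder's inequality, the drift of $U$ is at most

$$-2(1-\sqrt\delta)\sqrt{\lambda_1}+2\big(M/(2A)\big)^{1/4}+o(1).$$

Letting $A\to\infty$ through the integers, we obtain

$$\limsup_{\tau\to\infty}\frac{\ln\gamma(Z_\tau)}\tau\le-2(1-\sqrt\delta)\sqrt{\lambda_1}.$$

Since $h-h^*$ is comparable to $\gamma^2$, this proves (15).

If $h$ is quadratic, let $G_1$ be the component of $G$ along an eigenvector for $\lambda_1$. Initially it is almost surely nonzero. By (18), the drift of $\ln|G_1|$ is

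$$2\sqrt{\mu_0-\omega\lambda_1}-2\sqrt{\mu_0}\ \ge\ -2(1-\sqrt\delta)\sqrt{\lambda_1}.$$

Its martingale part is again $o(\tau)$. As $\gamma\ge|G_1|$, this gives the matching bound. □

## 5. Examples and comparisons

We first show that the multiplier is responsible for the acceleration. On quadratics the next statement applies also to the algorithm of [3].

**Proposition 7.** *Let $\omega=1$ and $\beta=1$. Suppose that $\gamma(z_0)>0$ and $h(z_0)>h^*+\varepsilon$ almost surely. In both the curved and the flat case,*

$$\lim_{b\to0}\ \limsup_{\Lambda\to\infty}\ \Pr\big(N(\varepsilon)\le bL\big)=0 .$$

*Proof.* Outside an event of arbitrarily small probability, $(w_0,\xi_0)$ lies in a compact set on which $w\ne0$, $\gamma>0$ and $h>h^*+\varepsilon$. Now $T(w)=-1/w$ preserves $\big|\ln|w|\big|$. By Proposition 1, this quantity and $z$ change by $O(1/L)$ per iteration, as long as they remain near their initial values. For small $b$, induction shows that they change by $O(b)$ during $bL$ iterations. Hence $f(x_k)>h^*+\varepsilon$ throughout. □

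Table 1 collects the orders for starting points with $\beta=1$, under the hypotheses of the respective statements.

**Table 1** Order of the number of iterations at fixed accuracy.

| Floor of the ravine | $\omega=1$ | Fixed $\omega<1$ |
|---|---|---|
| Curved | at least $L$ | $L^{2/3}$ |
| Flat | at least $L$ | $L^{1/2}$ |

As an example of Theorem 1, consider Rosenbrock's function [15] with a large coefficient,

$$f(x_1,x_2)=(1-x_1)^2+\frac L2\,(x_2-x_1^2)^2 .$$

At the point $(t,t^2)$ we have $\alpha=\sqrt{1+4t^2}$, $|K|=2/\alpha^3$ and $\gamma=2|1-t|/\alpha$. The hypothesis holds for every $z_0=(t_0,t_0^2)$ with $t_0<1-\sqrt\varepsilon$, and (9) gives

$$\frac{N(\varepsilon)}{L^{2/3}}\longrightarrow\frac{\pi}{2^{1/3}\omega I_*}\int_{t_0}^{1-\sqrt\varepsilon}\frac{1+4t^2}{(1-t)^{2/3}}\,dt .$$

The right side stays bounded as $\varepsilon\to0$. For $t_0=-1$ it tends to $69\pi/(7\omega I_*)$. Quadrature gives $I_*\approx6.44$, so this value is about $4.8/\omega$.

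For flat quadratic ravines, Theorem 2 gives the coefficient $1/(4(1-\sqrt{1-\omega}))$ in front of $\sqrt\kappa\ln(1/\varepsilon)$. It is about $0.85$ for $\omega=0.5$, $0.37$ for $\omega=0.9$ and $0.28$ for $\omega=0.99$. The worst-case coefficient of the Chebyshev iteration, which needs both ends of the spectrum, is $1/4$. In both geometries the limiting constant improves as $\omega$ increases to $1$, while at $\omega=1$ the acceleration is lost.

## 6. Conclusions

We have shown that shortening the exact steplength by a constant factor changes the order of the complexity of gradient descent on ravines with one stiff direction. For random starting points near the floor and fixed accuracy, the order falls from at least $L$ to $L^{2/3}$ on curved floors, for most $L$. It falls to $\sqrt L$ on flat floors with analytic, strongly convex $h$. In both cases the limiting motion along the floor is explicit. The results are asymptotic in $L$, and they make no claim for every starting point or for several stiff directions.
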